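\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Green}{\textnormal{\textsc{Greenery}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sumall}{sum}

\title{A Direct Proof of the Differentiable Constraints\\ for Ancestral, Arid, and Bow-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal structure can be learned by gradient methods, even under unmeasured confounding, once the admissible graphs are described as the zeros of a smooth function. Bhattacharya, Nagarajan, Malinsky, and Shpitser gave such descriptions for ancestral, arid, and bow-free acyclic directed mixed graphs. The substantial case of their theorem is the arid one. They prove it by interpreting a matrix recursion as a sequence of fixing operations on conditional graphs, and then appealing to an earlier characterization of c-trees in terms of reachability. We give a short proof that needs neither step. It follows a single set of vertices, the district of the root. A c-tree at the root survives every round of the recursion, and if there is no such c-tree, the district loses a vertex in every round until only the root is left. The proof uses no outside results and covers arbitrary non-negative edge weights, as well as the polynomial version of the constraints.
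\end{abstract}

\section{INTRODUCTION}

When some common causes go unmeasured, the causal relations among the observed variables are often recorded in an acyclic directed mixed graph (ADMG), with bidirected edges standing for confounding. Three classes of ADMGs are especially useful for linear Gaussian models. Ancestral graphs represent the conditional independences among the observed variables \citep{richardson2002}. Arid graphs are those whose parameters are globally identified \citep{drton2011,shpitser2018}. Bow-free graphs have parameters that are identified almost everywhere \citep{brito2002}.

Building on the acyclicity constraint of \citet{zheng2018}, \citet[Theorem~1]{bhattacharya2021} showed that each class is the zero set of an explicit differentiable function of the two adjacency matrices. Their constraints have since been used for nonlinear and non-Gaussian models \citep{ashman2023,morinishi2025}. The ancestral and bow-free functions are checked by counting walks. The arid function is the output of a matrix recursion called \Green, and most of the original proof is spent on it.

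That proof has several layers. The matrices in the recursion are read as conditional ADMGs \citep{richardson2023}, and the updates as primal fixing operations \citep{bhattacharya2022}. Fixing is extended from vertices to sets through valid orderings, whose outcome does not depend on the ordering, and a vertex is called reachable when all the others can be fixed. The link to aridity is then imported from \citet{shpitser2018}: a vertex is reachable exactly when it is not the root of a c-tree. Finally, because that result concerns ordinary fixing, it has to be transferred to the more permissive primal operator. We know of no other proof of the theorem.

We prove the theorem directly from the definition of a c-tree. Conditional graphs, orderings, reachability, the imported characterization, and the comparison of two fixing operators all drop out. What allows this is that the value computed for a root is settled as soon as the root has no bidirected edges left. There is then no need to show that all other vertices are eventually fixed, and it is enough to count the vertices in the district of the root.

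The ingredients have clear precedents. Our treatment of the ancestral and bow-free cases is the walk counting of \citet{zheng2018} and \citet{bhattacharya2021}, and the latter also read the update as a deletion of edges. Shrinking a vertex set by passing to districts and to ancestors is standard in causal identification \citep{shpitser2006}, and \citet[Algorithm~1]{akbari2022} compute the hedge hull in this way, bounding the number of passes by counting vertices. Closest to our argument is the account of global identifiability in \citet[Section~7]{drton2016}, which follows \citet{drton2011}. There the obstruction is described as a bidirected-connected subgraph with a unique sink, and is found by alternately splitting into districts and removing sinks. These works analyze other, discrete, procedures. Our contribution is to apply this elementary reasoning to \Green\ itself, where it replaces the whole fixing argument.

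Section~\ref{sec:example} shows the idea on an example and defines the three classes. Section~\ref{sec:matrices} relates matrices to graphs, and Section~\ref{sec:constraints} states the theorem and its corollaries. The complete proof is in Appendices~\ref{app:greenery} and~\ref{app:proofs}.

\section{MOTIVATING EXAMPLE}
\label{sec:example}

The \emph{district} of a vertex $u$ consists of $u$ and all vertices joined to it by a bidirected path, and $v$ is a \emph{child} of $u$ if $u\to v$. Given a root $r$, one round of \Green\ finds the vertices other than $r$ that have no child in their own district, and deletes every edge with an arrowhead at one of them.

Consider the following graph from \citet{bhattacharya2021}, with root $4$:
\[
1\to2\to3\to4,\qquad 1\leftrightarrow3,\qquad 1\leftrightarrow4.
\]
The district of the root is $\{1,3,4\}$. The only child of vertex $1$ lies outside this set, so the first round deletes both bidirected edges and the district becomes $\{4\}$. Vertex $3$ still has an incoming edge at this point, but that can no longer affect the value computed for the root.

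Now add the edge $2\leftrightarrow4$. The district of the root is $\{1,2,3,4\}$, and each of $1,2,3$ has a child in it, so no edge is ever deleted. The edges to these children form a tree directed toward the root. Our proof shows that this always happens when the district stops shrinking before it reaches a single vertex.

We use the following definitions. An ADMG is a graph with directed and bidirected edges and no directed cycle. It is \emph{bow-free} if it has no pair $u,v$ with both $u\to v$ and $u\leftrightarrow v$. It is \emph{ancestral} if it has no pair with both a directed path from $u$ to $v$ and an edge $u\leftrightarrow v$. A \emph{c-tree rooted at $r$} is a subgraph on at least two vertices whose bidirected edges connect all its vertices, and whose directed edges form a tree on these vertices with every edge oriented toward $r$ \citep{shpitser2006,drton2011}. An ADMG is \emph{arid} if it contains no c-tree.

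\section{GRAPHICAL INTERPRETATION OF NON-NEGATIVE MATRICES}
\label{sec:matrices}

Throughout, $D$ and $B$ are $d\times d$ matrices with non-negative entries, and $B$ is symmetric with zero diagonal. The graph $\G(D,B)$ has vertices $1,\dots,d$, an edge $u\to v$ when $D_{uv}>0$, and an edge $u\leftrightarrow v$ when $B_{uv}>0$. It may contain directed cycles, including loops. Binary adjacency matrices are a special case. We write $\circ$ for the entrywise product and $\sumall(A)$ for the sum of the entries of $A$.

If $A$ is non-negative, then $(A^k)_{uv}$ is a sum of positive terms, one for each walk of length $k$ from $u$ to $v$ along positive entries of $A$. Since $e^A-I=\sum_{k\ge1}A^k/k!$, we obtain the only fact about the exponential that we need:
\begin{equation}
\parbox{0.82\linewidth}{The matrix $e^A-I$ is non-negative, and its $(u,v)$ entry is positive exactly when there is a walk of positive length from $u$ to $v$.}
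\tag{W}\label{eq:walk}
\end{equation}
In particular, $(e^B)_{uv}>0$ exactly when $u$ and $v$ lie in the same district.

\section{DIFFERENTIABLE ALGEBRAIC CONSTRAINTS}
\label{sec:constraints}

Table~\ref{tab:constraints} lists the constraints of \citet{bhattacharya2021}, and Algorithm~\ref{alg:greenery} is their algorithm written entry by entry. They express line~\ref{line:update} as $D_k\circ F$ and $B_k\circ F\circ F^T$, where every row of $F$ equals $f$.

\begin{algorithm}[ht]
\caption{$\Green(D,B)$ \citep{bhattacharya2021}}
\label{alg:greenery}
\begin{algorithmic}[1]
\For{$r=1,\dots,d$}
  \State $D_0\gets D$ and $B_0\gets B$
  \For{$k=0,\dots,d-2$}
    \State $f_u\gets\tanh\big(I_{ru}+\sum_v (e^{B_k})_{uv}(D_k)_{uv}\big)$ for all $u$ \label{line:f}
    \State $(D_{k+1})_{uv}\gets (D_k)_{uv}\,f_v$ and $(B_{k+1})_{uv}\gets f_u\,(B_k)_{uv}\,f_v$ for all $u,v$ \label{line:update}
  \EndFor
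  \State $g_r\gets\sum_u (e^{D_{d-1}})_{ur}\,(e^{B_{d-1}})_{ur}$ \label{line:g}
\EndFor
\State \textbf{return} $\sum_r (g_r-1)$
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
\textbf{Class} & \textbf{Constraint}\\
\hline
Ancestral & $\trace(e^D)-d+\sumall(e^D\circ B)=0$\\
Arid & $\trace(e^D)-d+\Green(D,B)=0$\\
Bow-free & $\trace(e^D)-d+\sumall(D\circ B)=0$\\
\hline
\end{tabular}
\caption{The three constraints.}
\label{tab:constraints}
\end{table}

\begin{theorem}[\citealp{bhattacharya2021}]
\label{thm:main}
For each row of Table~\ref{tab:constraints}, the constraint holds if and only if $\G(D,B)$ is an ADMG of the class named in that row.
\end{theorem}

The arid case comes down to two observations about a fixed root $r$. A c-tree rooted at $r$ gives each of its other vertices a child in the same district, so it is never damaged and forces $g_r>1$. If there is no such c-tree, the district of $r$ shrinks in every round until it equals $\{r\}$, and then $g_r=1$.

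The two corollaries in the original paper follow from the same proof. The first applies the theorem to the parameters of a linear structural equation model.

\begin{corollary}
\label{cor:sem}
Consider a linear structural equation model with coefficient matrix $\delta$ and error covariance matrix $\beta$, and let $\beta'$ be $\beta$ with its diagonal set to zero. With $D=\delta\circ\delta$ and $B=\beta'\circ\beta'$, each constraint holds if and only if the graph of the model is an ADMG of the corresponding class.
\end{corollary}

The second allows the polynomial of \citet{yu2019} in place of the exponential. We state it so that it also covers the rescaled hyperbolic tangent and the different constants for directed and bidirected edges that \citet{bhattacharya2021} use in their implementation.

\begin{corollary}
\label{cor:power}
Theorem~\ref{thm:main} and Corollary~\ref{cor:sem} remain true when each $e^A$ is replaced by $(I+cA)^d$, where $c>0$ may vary between occurrences. In either version, $\tanh$ may be replaced by any function that is zero at $0$ and positive on $(0,\infty)$.
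\end{corollary}

\section{CONCLUSION}

The differentiable characterization of ancestral, arid, and bow-free ADMGs follows from walk counting and from a count of the vertices in one district. Fixing explains the causal meaning of \Green, but is not needed to verify it. The proof looks only at which entries are zero, so any modification of the recursion that preserves non-negativity and the pattern of zeros is correct for the same reason. The count also accounts for the $d-1$ rounds of the inner loop, and Appendix~\ref{app:rounds} shows that this number cannot be lowered.

\appendix
\bigskip
\begin{center}
{\Large\textbf{Appendix}}
\end{center}

Appendix~\ref{app:greenery} reads off the effect of one round of Algorithm~\ref{alg:greenery}, and Appendix~\ref{app:proofs} proves the results. Appendix~\ref{app:rounds} is not needed for the proofs.

\section{DETAILS OF THE GREENERY ALGORITHM}
\label{app:greenery}

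Fix a root $r$. Lines~\ref{line:f} and~\ref{line:update} keep $D_k$ and $B_k$ non-negative, and keep $B_k$ symmetric with zero diagonal. Put $\G_k=\G(D_k,B_k)$, and call a vertex \emph{loose} in $\G_k$ if it is not $r$ and has no child in its own district.

By \eqref{eq:walk}, the term $(e^{B_k})_{uv}(D_k)_{uv}$ is positive exactly when $v$ is a child of $u$ in the district of $u$. Hence $f_u=0$ if $u$ is loose and $f_u>0$ otherwise. Line~\ref{line:update} multiplies the weight of an edge by the value of $f$ at each of its arrowheads. Therefore:
\begin{equation}
\parbox{0.82\linewidth}{$\G_{k+1}$ is obtained from $\G_k$ by deleting exactly those edges that have an arrowhead at a loose vertex.}
\tag{R}\label{eq:rule}
\end{equation}

\section{PROOFS}
\label{app:proofs}

\begin{restated}{Theorem~\ref{thm:main}}
For each row of Table~\ref{tab:constraints}, the constraint holds if and only if $\G(D,B)$ is an ADMG of the class named in that row.
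\end{restated}

\begin{proof}
Write $\G=\G(D,B)$. By \eqref{eq:walk}, $\trace(e^D)-d$ is non-negative and vanishes exactly when $\G$ has no directed cycle. The remaining term of each constraint is also non-negative. For \Green\ this is because the summand $u=r$ in line~\ref{line:g} is at least $1$, so that $g_r\ge1$. Thus a directed cycle violates all three constraints. We may assume that $\G$ is acyclic and determine when the remaining term vanishes.

\subsubsection*{Ancestral ADMGs}

By \eqref{eq:walk}, $(e^D)_{uv}B_{uv}>0$ exactly when $u\leftrightarrow v$ and there is a directed path from $u$ to $v$. So $\sumall(e^D\circ B)=0$ exactly when $\G$ is ancestral.

\subsubsection*{Arid ADMGs}

It suffices to show, for each $r$, that $g_r>1$ if $\G$ has a c-tree rooted at $r$, and that $g_r=1$ otherwise.

\emph{Suppose $T$ is a c-tree rooted at $r$.} If $T$ is a subgraph of $\G_k$, then its vertices lie in one district of $\G_k$, and each of them except $r$ has a child in $T$. None of them is loose, so $T$ is a subgraph of $\G_{k+1}$ by \eqref{eq:rule}. By induction, $T$ is a subgraph of $\G_{d-1}$. A vertex $u\ne r$ of $T$ has both a directed and a bidirected path to $r$ in $T$, so its summand in line~\ref{line:g} is positive. The summand for $r$ is at least $1$, and hence $g_r>1$.

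\emph{Suppose no c-tree is rooted at $r$.} Let $K_k$ be the district of $r$ in $\G_k$. Edges are only deleted, so $K_{k+1}\subseteq K_k$.

If $|K_k|\ge2$, then $K_k$ contains a loose vertex. Otherwise we could choose, for each vertex of $K_k\setminus\{r\}$, one edge to a child in $K_k$. By acyclicity, following the chosen edges from any vertex must end at $r$. These $|K_k|-1$ edges would thus form a tree oriented toward $r$, and together with the bidirected edges inside $K_k$ they would form a c-tree.

By \eqref{eq:rule}, this loose vertex loses all its bidirected edges and is not in $K_{k+1}$. So the district shrinks in every round until it equals $\{r\}$, and since $|K_0|\le d$ we have $K_{d-1}=\{r\}$. No bidirected edge of $\G_{d-1}$ meets $r$, so \eqref{eq:walk} gives $(e^{B_{d-1}})_{ur}=I_{ur}$ for all $u$. Hence $g_r=(e^{D_{d-1}})_{rr}$, which equals $1$ by \eqref{eq:walk} and acyclicity.

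\subsubsection*{Bow-free ADMGs}

We have $D_{uv}B_{uv}>0$ exactly when $u\to v$ and $u\leftrightarrow v$. So $\sumall(D\circ B)=0$ exactly when $\G$ is bow-free.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sem}]
The graph of the model has an edge $u\to v$ when $\delta_{uv}\neq0$ and an edge $u\leftrightarrow v$ when $\beta'_{uv}\ne0$. It is therefore $\G(\delta\circ\delta,\beta'\circ\beta')$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The exponential entered the argument only through \eqref{eq:walk}. The matrix $(I+cA)^d-I=\sum_{k=1}^d\binom dk c^kA^k$ has the same property, because a shortest walk of positive length from $u$ to $v$ is a path or a cycle and so has at most $d$ edges. About $\tanh$ we used only that it is zero at $0$ and positive on $(0,\infty)$.
\end{proof}

\section{COMMENTS ON THE NUMBER OF ROUNDS}
\label{app:rounds}

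For every $d\ge2$, Theorem~\ref{thm:main} fails if the inner loop stops after $m<d-1$ rounds and line~\ref{line:g} is evaluated at $D_m$ and $B_m$. Take the graph with the directed path $1\to2\to\cdots\to d-1$ and the edges $u\leftrightarrow d$ for all $u<d$. Every bidirected edge meets $d$, so a c-tree would have to contain $d$. No directed edge meets $d$, so the graph is arid.

Take $r=d$. By \eqref{eq:rule} and induction, for $k\le d-2$ we have $K_k=\{1,\dots,d-1-k\}\cup\{d\}$, all original edges inside $K_k$ are still present, and $d-1-k$ is the only loose vertex in $K_k$. The edge $1\leftrightarrow d$ is therefore present in $\G_m$. It gives a bidirected walk of length two from $d$ to itself, so $(e^{B_m})_{dd}>1$ and $g_d>1$. Every other $g_r$ is at least $1$, and the shortened algorithm returns a positive value on an arid graph.

\end{document}
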